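\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Sharp basis-free covariance bounds and kernel regression for associated Hilbertian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For weakly or negatively associated Hilbertian variables we determine, up to a factor $64$, the largest covariance of two $1$-Lipschitz functions, given bounds on the covariance eigenvalues and a bound $t$ on the operator norm of the cross-covariance. For eigenvalues $k^{-\alpha}$, $\alpha>1$, its order is $t^{1-1/\alpha}\log(1/t)$. We then consider regression for stationary sequences of this kind, with a Lipschitz kernel, small ball probabilities $\mathcal{O}(h^b)$, and joint small ball, moment, regularity and bandwidth conditions. If the tail sums of the norms of the autocovariance operators are $\mathcal{O}(k^{-a})$ with $a>\frac{\alpha}{\alpha-1}(1+\frac2b)$, the kernel estimator has the same normal limit as for independent data. Examples show that this can fail at the critical exponent, even for the trace norm, and that without an eigenvalue condition no decay rate ensures consistency.
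\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent Kernel regression on an infinite dimensional covariate is a classical topic of functional data analysis \citep{Ferraty}. Asymptotic normality was obtained by \cite{Masry} under strong mixing and by \cite{Douge18} under quasi-association. The latter framework has since been used for other models, see for instance \cite{Bouzebda}.

Quasi-association \citep{Bulinski} is a covariance inequality shared by positively associated, negatively associated and Gaussian variables. In a Hilbert space it is imposed on the coordinates in an orthonormal basis $(e_k)$. For two variables, Lemma 3.1 of \cite{Douge18} then reads
\begin{equation}\label{douge}
\big|\Cov\big(f(Z),g(Z')\big)\big|\le \Lip(f)\Lip(g)\sum_{k,l}\big|\Cov\big(\langle Z,e_k\rangle,\langle Z',e_l\rangle\big)\big|,
\end{equation}
where $\Lip$ is the Lipschitz constant. The dependence condition of that paper is expressed through this double sum, which depends on the basis and may be infinite. Yet the basis appears neither on the left of (\ref{douge}) nor in the estimator. In some neighbouring problems the double sum is not needed. For partial sums of weakly associated Hilbertian variables, \cite{Burton} use only the traces of the autocovariance operators. For Gaussian pairs, the interpolation formula of \cite{Houdre} gives (\ref{douge}) with the operator norm of the cross-covariance.

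In this paper we find how far (\ref{douge}) and the asymptotic normality of the estimator can be improved in this direction. The answer is governed by the eigenvalues of the covariance operator. We obtain the best possible substitute for (\ref{douge}), up to a universal constant, for every sequence of eigenvalues. For polynomially decaying eigenvalues we also obtain the critical decay exponent for the estimator. We know of no earlier result of either type. The upper bounds are proved under weak or negative association, not under quasi-association alone. The examples are weakly associated, hence quasi-associated, so they limit any improvement in the larger class too.

Throughout, $\mathcal{H}=L^2(\nu)$ is separable, $\nu$ is $\sigma$-finite, and $\mathcal H$ is ordered pointwise almost everywhere. The counting measure gives the order defined by an orthonormal basis. The Lebesgue measure gives the natural order on curves, which comes from no basis. Finite products of such spaces, among them $\mathcal{E}:=\mathcal{H}\times\mathbb{R}$, are of the same type. All variables with values in these spaces are assumed square integrable.

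\begin{definition}
A family $(Z_i)$ with values in $L^2(\nu)$ is weakly associated if
\[
\Cov\big(f(Z_i,i\in I),\,g(Z_j,j\in J)\big)\ge 0
\]
whenever $I,J$ are finite and disjoint and $f,g$ are nondecreasing Lipschitz functions. It is negatively associated if these covariances are all nonpositive.
\end{definition}
For the order of a basis these are the notions of \cite{Burton} and \cite{Ko}, and each implies quasi-association with respect to that basis. Association in general ordered spaces is studied by \cite{Lindqvist}.

The cross-covariance operator is defined by $\langle\Sigma(Z,Z')u,v\rangle=\Cov(\langle Z,u\rangle,\langle Z',v\rangle)$. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm tr}$ is the trace norm. Let $\mu=(\mu_k)_{k\ge1}$ be nonnegative, nonincreasing and summable. For $t>0$ set
\[
\omega_\mu(t):=\sup\big|\Cov\big(f(X),g(X')\big)\big|.
\]
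The supremum is over all spaces $\mathcal H$, all $1$-Lipschitz $f,g$, and all weakly or negatively associated pairs $(X,X')$ such that $\|\Sigma(X,X')\|\le t$ and, for every $k$, the $k$th largest eigenvalues of $\Sigma(X,X)$ and $\Sigma(X',X')$ are at most $\mu_k$.

For the regression problem, let $Z_i=(X_i,Y_i)$, $i\in\mathbb{Z}$, be a strictly stationary sequence in $\mathcal{E}$. Fix $x\in\mathcal{H}$ and a real function $\varphi$, and put
\[
r(u):=\E\big(\varphi(Y_1)\mid X_1=u\big),\qquad g_2(u):=\E\big(\varphi^2(Y_1)\mid X_1=u\big),
\]
\[
D_i:=\|X_i-x\|,\qquad \phi(h):=P(D_1\le h),\qquad M_j(h):=\E K^j(D_1/h),\quad j=1,2,
\]
where $K$ is a kernel. With bandwidths $h_n$ and $\Delta_i:=K(D_i/h_n)$, the estimator and its centring are
\[
r_n(x):=\frac{\sum_{i=1}^n\varphi(Y_i)\Delta_i}{\sum_{i=1}^n\Delta_i},\qquad
\bar r_n(x):=\frac{\E\,\varphi(Y_1)\Delta_1}{\E\Delta_1},
\]
with $0/0=0$. The normalized error is
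\[
\Theta_n:=\frac{\sqrt n\,M_1(h_n)}{\sqrt{M_2(h_n)}}\big(r_n(x)-\bar r_n(x)\big).
\]
Dependence will be measured by
\[
\Sigma_j:=\Sigma(Z_0,Z_j),\qquad \Lambda_k:=\sum_{j\ge k}\|\Sigma_j\|.
\]
The coefficient $\lambda_k$ of \cite{Douge18} is the analogous tail sum of the double sums in (\ref{douge}). Thus $\Lambda_k\le\lambda_k$ in every basis.

\section{Assumptions and main results}
\noindent The following conditions concern the regression problem only.\medskip

\noindent\textbf{Assumptions}
\begin{itemize}
\item[A1 (i)] $0<\phi(u)\le c_1u^b$ for all $u>0$, where $b>0$.
\item[(ii)] $\sup_{i\ne j}P(D_i\le u,\,D_j\le u)\le c_2\phi(u)^2$ for all $u>0$.
\item[A2 (i)] $K$ is nonnegative and Lipschitz on $[0,\infty)$, and vanishes on $[1,\infty)$.
\item[(ii)] $\log M_2(h)/\log\phi(h)\to1$ as $h\to0$.
\item[A3 (i)] $\varphi$ is Lipschitz and $\E\exp|\varphi(Y_1)|<\infty$.
\item[(ii)] $|r(u)-r(x)|\le c_3\|u-x\|^\beta$ for some $\beta>0$, and $g_2$ is continuous at $x$.
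\item[A4] The $k$th largest eigenvalue of $\Sigma(X_1,X_1)$ is $\mathcal{O}(k^{-\alpha})$, where $\alpha>1$.
\item[A5] $nM_2(h_n)/(\log n)^2\to\infty$, and $\phi(h_n)=\mathcal{O}(n^{-\theta})$ for some $\theta>0$.
\end{itemize}
A1 and A3 are essentially the conditions of \cite{Douge18}. That paper also bounds $K$ away from zero on $[0,1]$, which is incompatible with the Lipschitz property on the half-line used in its proof. We keep the Lipschitz property, so kernels with a jump are not covered. A2(ii) holds if $K>0$ on $[0,1)$ and $\log(1/\phi)$ is regularly varying at $0$, because then $c_s\phi(sh)\le M_2(h)\le C\phi(h)$ for each $s\in(0,1)$. This includes both $\phi(h)\asymp h^b$ and $\log\phi(h)\sim-ch^{-\gamma}$. In the second case $b$ may be taken arbitrarily large.

Our first result identifies $\omega_\mu$. Define
\[
\Omega_\mu(t):=\sup_R\sum_{k,l}R_{kl}\min\big(t,\sqrt{\mu_k\mu_l}\big),
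\]
where $R$ runs over the finite matrices with nonnegative entries and $\|R\|\le1$.

\begin{theorem}\label{thm-cov}
For every nonnegative, nonincreasing and summable $\mu$ and every $t>0$,
\[
\Omega_\mu(t)\le\omega_\mu(t)\le64\,\Omega_\mu(t).
\]
The lower bound holds already for $f=g=\|\cdot\|$ and finite dimensional $X,X'$ whose coordinates together form an associated family.
\end{theorem}

\begin{corollary}\label{cor-cov}
As $t\to0$, the following hold.
\begin{itemize}
\item[(i)] $\omega_\mu(t)\to0$. Moreover, $\omega_\mu(t)=\mathcal{O}(t)$ if and only if $\mu$ has finite support.
\item[(ii)] If $\mu_k=e^{-k}$, then $\omega_\mu(t)\asymp t\log(1/t)$.
\item[(iii)] If $\mu_k=k^{-\alpha}$ with $\alpha>1$, then $\omega_\mu(t)\asymp t^{1-1/\alpha}\log(1/t)$.
\end{itemize}
\end{corollary}
For example, weakly associated random curves with the eigenvalues of Brownian motion satisfy a covariance inequality of order $\sqrt t\log(1/t)$.

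We turn to the estimator. Put
\[
a^*:=\frac{\alpha}{\alpha-1}\Big(1+\frac2b\Big).
\]

\begin{theorem}\label{thm-clt}
Let $(Z_i)$ be weakly or negatively associated, and let A1--A5 hold. If $\Lambda_k=\mathcal{O}(k^{-a})$ for some $a>a^*$, then
\[
\Theta_n\xrightarrow{d}\mathcal{N}\big(0,\,g_2(x)-r^2(x)\big).
\]
If moreover $nh_n^{2\beta}\phi(h_n)\to0$, then $\bar r_n(x)$ may be replaced by $r(x)$.
\end{theorem}
For comparison, \cite{Douge18} requires $\lambda_k=\mathcal{O}(k^{-a})$ with $a>(1+2/b)/\delta$, where $\delta\in(0,1)$ satisfies $n\phi(h_n)^{1+2\delta}\to\infty$. Theorem \ref{thm-clt} uses a smaller coefficient, and its exponent does not depend on the bandwidth. In exchange it needs A4. The next theorem shows that $a^*$ cannot be lowered and that A4 cannot be dropped.

Take $\mathcal H=\ell^2$, $x=0$ and $\varphi(y)=y$. Let $\mathcal{P}_b$ be the class of stationary weakly associated sequences with the following properties: the $Y_i$ are independent uniform signs; the $\|X_i\|$ are independent, with $\phi(u)=u^b$ on $[0,1]$; and $X_i$ is independent of $Y_i$ for each $i$. Such sequences satisfy A1 and A3, with $r=\bar r_n=0$ and $g_2=1$. Call $(K,(h_n))$ \emph{admissible} if $K$ is a nonzero nonincreasing kernel satisfying A2(i), $h_n\to0$ and $nh_n^b\to\infty$. A2(ii) is then automatic.

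\begin{theorem}\label{thm-ex}
Let $b>0$.
\begin{itemize}
\item[(i)] Let $\alpha>1$ and $0<a\le a^*$. There is a sequence in $\mathcal P_b$ that satisfies A4 and
\[
\|\Sigma_j\|_{\rm tr}=\mathcal{O}(j^{-1-a}),\qquad\text{hence}\qquad\Lambda_k=\mathcal{O}(k^{-a}),
\]
and such that, for every admissible $(K,(h_n))$, no subsequence of $(\Theta_n)$ converges in law to $\mathcal N(0,1)$. If $a<a^*$, no subsequence is tight.
\item[(ii)] Let $(K,(h_n))$ be admissible and let $(t_j)$ be any positive sequence. There is a sequence in $\mathcal P_b$ with $\|\Sigma_j\|_{\rm tr}\le t_j$ for all $j\ge1$, for which $r_n(0)$ does not converge to $r(0)$ in probability.
\end{itemize}
\end{theorem}

\section{Proofs}
\noindent We begin with three lemmas. The letters $c,C$ stand for positive constants that may vary from line to line. Intervals of indices are intervals of integers. For complex variables, $\Cov(U,V):=\E UV-\E U\,\E V$.

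The first lemma is the domination argument of \cite{Newman}, with a dominating linear form adapted to a subspace instead of a basis.

\begin{lemma}\label{lem-rank}
Let $(Z_i)$ be weakly or negatively associated, let $I,J$ be finite and disjoint, and let $P_i$ be orthogonal projections of rank at most $N_i$. Suppose that the real functions $f,g$ satisfy
\[
|f(z)-f(z')|\le\sum_{i\in I}\|P_i(z_i-z_i')\|,\qquad |g(z)-g(z')|\le\sum_{j\in J}\|P_j(z_j-z_j')\|.
\]
Then
\[
\big|\Cov\big(f(Z_i,i\in I),g(Z_j,j\in J)\big)\big|\le\sum_{i\in I}\sum_{j\in J}\sqrt{N_iN_j}\,\|\Sigma(Z_i,Z_j)\|.
\]
For complex $f,g$ the same holds with a factor $4$.
\end{lemma}
\noindent\textbf{Proof.} Let $(u_k)$ be an orthonormal basis of the range of $P_i$, and define pointwise $w_i:=(\sum_ku_k^2)^{1/2}$. Then $\|w_i\|^2\le N_i$. By the Cauchy--Schwarz inequality, every unit vector $u$ of the range satisfies $|u|\le w_i$ almost everywhere. Hence $\|P_iy\|\le\langle w_i,y\rangle$ for $y\ge0$.

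Put $\bar f(z):=\sum_{i\in I}\langle w_i,z_i\rangle$ and $\bar g(z):=\sum_{j\in J}\langle w_j,z_j\rangle$. The functions $\bar f\pm f$ and $\bar g\pm g$ are nondecreasing and Lipschitz. So the two numbers
\[
\Cov(\bar f+f,\bar g\pm g)+\Cov(\bar f-f,\bar g\mp g)=2\Cov(\bar f,\bar g)\pm2\Cov(f,g)
\]
are both nonnegative or both nonpositive. It follows that
\[
|\Cov(f,g)|\le|\Cov(\bar f,\bar g)|\le\sum_{i\in I}\sum_{j\in J}\|w_i\|\,\|w_j\|\,\|\Sigma(Z_i,Z_j)\|.
\]
In the complex case, separate real and imaginary parts.\cqfd

For weights $p_1,\dots,p_d$ write $p(I):=\sum_{k\in I}p_k$. A set $D\subset[1,d]^2$ is a \emph{lower set} if $(n,m)\in D$ implies $[1,n]\times[1,m]\subset D$.

\begin{lemma}\label{lem-cover}
Let $p_1,\dots,p_d>0$ and let $D$ be a lower set. There are rectangles $I_s\times J_s$ covering $D$, with $I_s,J_s$ initial intervals of $[1,d]$, and a matrix $R$ with nonnegative entries, supported in $D$, such that $\|R\|\le1$ and
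\[
\sum_s\sqrt{p(I_s)p(J_s)}\le16\sum_{k,l}R_{kl}\sqrt{p_kp_l}.
\]
\end{lemma}
\noindent\textbf{Proof.} Let $i(n):=\lfloor\log_2p([1,n])\rfloor$. For each maximal element of $\{(i(n),i(m)):(n,m)\in D\}$, in the coordinatewise order, choose one point $(n_s,m_s)\in D$ giving it. The integers $i(n_s)$ are distinct, and so are the $i(m_s)$. Put $I_s:=\{k:i(k)\le i(n_s)\}$ and $J_s:=\{l:i(l)\le i(m_s)\}$. The rectangles $I_s\times J_s$ cover $D$, and
\[
p(I_s)\le2p([1,n_s]),\qquad p(J_s)\le2p([1,m_s]).
\]
Let $u_s$ be the unit vector with entries $\sqrt{p_k/p([1,n_s])}$ for $k\le n_s$ and $0$ otherwise. Define $v_s$ in the same way from $m_s$. If $n_s<n_{s'}$, then
\[
\langle u_s,u_{s'}\rangle=\sqrt{p([1,n_s])/p([1,n_{s'}])}\le2^{(1-|i(n_s)-i(n_{s'})|)/2}.
\]
The Gram matrix of $(u_s)$ therefore has row sums, and hence norm, at most $1+2\sum_{j\ge0}2^{-j/2}<8$. The same is true for $(v_s)$. So $R:=\frac18\sum_su_sv_s^{\top}$ has norm at most $1$. It is nonnegative and supported in $D$, and
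\[
\sum_{k,l}R_{kl}\sqrt{p_kp_l}=\frac18\sum_s\sqrt{p([1,n_s])\,p([1,m_s])}\ge\frac1{16}\sum_s\sqrt{p(I_s)p(J_s)}.
\]
\cqfd

The third lemma compares kernel sums with those of an independent sample. Its last step is a dependent Lindeberg argument in the manner of \cite{Rio}, \cite{Coulon} and \cite{Bardet}. The additional difficulty here is that Lemma \ref{lem-rank} applies only to projections of the $X_i$, while A1(ii) applies only to the $X_i$ themselves. We let the rank grow with the lag, and use the fact that a projection can only shorten the distance to $x$.

\begin{lemma}\label{lem-cf}
Let $(Z_i)$ be weakly or negatively associated. Assume A1, A2(i), A4 and $\Lambda_k=\mathcal{O}(k^{-a})$ with $a>a^*$. There are $c,C>0$ with the following property. If $0<h\le1$, $|\psi|\le B$, $\Lip(\psi)\le B$ and $W_j:=\psi(Y_j)K(D_j/h)$, then for all $n\ge2$ and $\tau\in\mathbb{R}$,
\[
\Big|\E e^{\ii\tau\sum_{j=1}^nW_j}-\big(\E e^{\ii\tau W_1}\big)^n\Big|\le C\tau^2B^2\,n\,\phi(h)^{1+c}(\log n)^2.
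\]
\end{lemma}
\noindent\textbf{Proof.} By rescaling $\tau$ we may take $B=1$. Write $\phi=\phi(h)$ and $T_j:=(1-D_j/h)_+$. By A1 and A2(i),
\begin{equation}\label{basic}
|W_j|\le CT_j,\qquad \E T_j^2\le\E T_j\le\phi,\qquad \E T_iT_j\le C\phi^2\quad(i\ne j).
\end{equation}

\noindent\emph{Step 1: projections.} Let $P_N$ project onto the span of $x-\E X_1$ and of the first $N-1$ eigenvectors of $\Sigma(X_1,X_1)$. Put $D_{j,N}:=\|P_N(X_j-x)\|\le D_j$. By A4, $\E(D_j^2-D_{j,N}^2)\le CN^{1-\alpha}$. For every $\rho>0$,
\[
D_j-D_{j,N}\le\rho\,\mathbf{1}_{\{D_j\le\rho\}}+(D_j^2-D_{j,N}^2)/\rho.
\]
Taking $\rho^{b+2}=N^{1-\alpha}$ and using A1(i), we get
\begin{equation}\label{approx}
\E(D_j-D_{j,N})\le CN^{-1/q},\qquad q:=\frac{b+2}{(\alpha-1)(b+1)}.
\end{equation}
Note that $1+q+(2+q)/b=a^*$. In particular $q<a$.

Set $\varepsilon:=(a-a^*)/(1+a)\in(0,1)$ and, for $\ell\ge0$,
\[
v_\ell:=2^\ell\lceil\phi^{\varepsilon-1}\rceil,\qquad s_\ell:=2^{-\ell}\phi,\qquad J_\ell:=[v_\ell,v_{\ell+1}).
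\]
Then $|J_\ell|=v_\ell$ and $v_\ell s_\ell=v_0\phi\le2\phi^\varepsilon$. By (\ref{approx}) there is a nondecreasing sequence of integers $N_\ell\le C(hs_\ell)^{-q}$ with $\E(D_j-D_{j,N_\ell})\le hs_\ell$. Define $T_j^\ell$ and $W_j^\ell$ like $T_j$ and $W_j$, with $D_{j,N_\ell}$ in place of $D_j$, and put $\delta_j^\ell:=T_j^\ell-T_j$. Since $K(u)=K(\min(u,1))$,
\begin{equation}\label{level}
\begin{gathered}
0\le\delta_j^\ell\le T_j^\ell,\qquad \E\delta_j^\ell\le s_\ell,\qquad \E T_j^\ell\le2\phi,\\
|W_j^\ell|\le CT_j^\ell,\qquad |W_j^\ell-W_j|\le C\delta_j^\ell.
\end{gathered}
\end{equation}
Both $T_j^\ell$ and $W_j^\ell$ are $(C/h)$-Lipschitz functions of a projection of $Z_j$ of rank at most $2N_\ell$. Each use of Lemma \ref{lem-rank} below is combined with the bound
\begin{equation}\label{cost}
h^{-2}N_\ell\Lambda_{v_\ell}\le C\,2^{\ell(q-a)}\phi^{-(2+q)/b-q+a(1-\varepsilon)}\le C\phi^{1+\varepsilon},
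\end{equation}
in which we used $h^{-1}\le C\phi^{-1/b}$.\medskip

\noindent\emph{Step 2: a variance bound.} For $j\in J_m$, the inequalities $0\le T_i\le T_i^m$ give
\[
\Cov(T_0,T_j)\le\E T_0^mT_j^m-(\E T_0)^2\le|\Cov(T_0^m,T_j^m)|+3\phi s_m.
\]
By Lemma \ref{lem-rank} and (\ref{cost}), $\sum_{j\in J_m}\Cov(T_0,T_j)_+\le C\phi^{1+\varepsilon}$. By (\ref{basic}), the same bound holds for the sum over $1\le j<v_0$. Consequently
\begin{equation}\label{var}
\Var\Big(\sum_{j=1}^{v_\ell}T_j\Big)\le v_\ell\Big(\phi+2\sum_{1\le j<v_\ell}\Cov(T_0,T_j)_+\Big)\le C(\ell+1)v_\ell\phi.
\end{equation}

\noindent\emph{Step 3: the projection errors.} We claim that
\begin{equation}\label{key}
\E\Big(\delta_0^\ell\sum_{j\in J_\ell}T_j^\ell\Big)+\E\Big(T_0\sum_{j\in J_\ell}\delta_j^\ell\Big)\le C(\ell+1)\phi^{1+\varepsilon/2}.
\end{equation}
Let $J$ be $J_\ell$ or $-J_\ell$, and put
\[
S:=\sum_{j\in J}T_j,\qquad S':=\sum_{j\in J}T_j^\ell,\qquad A:=v_\ell\phi^{1-\varepsilon/2},\qquad G:=(S'-2A)_+.
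\]
Since $\E S\le A$, we have $G\le(S'-S)+(S-\E S)^2/A$. So (\ref{level}) and (\ref{var}) give $\E G\le C(\ell+1)\phi^{\varepsilon/2}$. Moreover $\delta_0^\ell S'\le2A\delta_0^\ell+T_0^\ell G$, whence
\[
\E(\delta_0^\ell S')\le2As_\ell+2\phi\,\E G+|\Cov(T_0^\ell,G)|.
\]
The first term is at most $4\phi^{1+\varepsilon/2}$. The last is at most $C\phi^{1+\varepsilon}$ by Lemma \ref{lem-rank} and (\ref{cost}), because $G$ is $1$-Lipschitz in each $T_j^\ell$. Taking $J=J_\ell$ bounds the first term of (\ref{key}). By stationarity the second term equals $\E(\delta_0^\ell S)$ with $J=-J_\ell$, and $S\le S'$. This proves (\ref{key}).\medskip

\noindent\emph{Step 4: telescoping.} Put $\xi:=e^{\ii\tau W_0}-1$ and $\xi^\ell:=e^{\ii\tau W_0^\ell}-1$. Removing one summand at a time, we obtain
\[
\Big|\E e^{\ii\tau\sum_{j=1}^nW_j}-\big(\E e^{\ii\tau W_1}\big)^n\Big|\le\sum_{p=1}^{n-1}\Big|\Cov\big(\xi,e^{\ii\tau\sum_{j=1}^pW_j}\big)\Big|.
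\]
Fix $p<n$ and set
\[
U:=\sum_{j=1}^pW_j,\qquad U_\ell:=\sum_{m\ge\ell}\ \sum_{j\in J_m,\,j\le p}W_j^m,\qquad\Phi_\ell:=e^{\ii\tau U_\ell}-e^{\ii\tau U_{\ell+1}}.
\]
Only indices $\ell,m\le\log_2n$ contribute, and all sums below are restricted to them. As $e^{\ii\tau U_0}=1+\sum_\ell\Phi_\ell$,
\begin{equation}\label{split}
\Cov(\xi,e^{\ii\tau U})=\Cov(\xi,e^{\ii\tau U}-e^{\ii\tau U_0})+\sum_\ell\Cov(\xi-\xi^\ell,\Phi_\ell)+\sum_\ell\Cov(\xi^\ell,\Phi_\ell).
\end{equation}
From (\ref{basic}) and (\ref{level}),
\[
|\xi|\le C|\tau|T_0,\qquad|e^{\ii\tau U}-e^{\ii\tau U_0}|\le C|\tau|\Big(\sum_{1\le j<v_0}T_j+\sum_m\sum_{j\in J_m}\delta_j^m\Big),
\]
\[
|\xi-\xi^\ell|\le C|\tau|\delta_0^\ell,\qquad|\Phi_\ell|\le C|\tau|\sum_{j\in J_\ell}T_j^\ell.
\]
We use $|\Cov(V,V')|\le\E|VV'|+\E|V|\,\E|V'|$ together with (\ref{basic}), (\ref{level}) and (\ref{key}). The first two terms of (\ref{split}) are then bounded in modulus by
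\[
C\tau^2\Big(v_0\phi^2+\sum_\ell\big[(\ell+1)\phi^{1+\varepsilon/2}+\phi v_\ell s_\ell\big]\Big)\le C\tau^2\phi^{1+\varepsilon/2}(\log n)^2.
\]
Finally, $\Phi_\ell$ is $2|\tau|$-Lipschitz in each $W_j^m$, $m\ge\ell$. By Lemma \ref{lem-rank}, (\ref{cost}) and $N_\ell\le N_m$,
\[
|\Cov(\xi^\ell,\Phi_\ell)|\le C\tau^2h^{-2}\sum_{m\ge\ell}\sqrt{N_\ell N_m}\,\Lambda_{v_m}\le C\tau^2\phi^{1+\varepsilon}\log n.
\]
Summing over $\ell$ and $p$ proves the lemma with $c=\varepsilon/2$.\cqfd

\noindent\textbf{Proof of Theorem \ref{thm-cov}.} We may assume $\mu_1>0$.\medskip

\noindent\emph{Upper bound.} After a translation, $X$ and $X'$ are centred. Let $P_k$ project onto the span of the first $k$ eigenvectors of $\Sigma(X,X)$, with $P_0=0$, and put $f_k:=f(P_kX)$. Define $g_l$ in the same way from $g$ and $X'$. Then $f_k\to f(X)$ in $L^2$ and $\E(f_k-f_n)^2\le\mu([n+1,k])$ for $n\le k$, and likewise for $g$. If $\mu_{d+1}=0$, then $f_d=f(X)$ and $g_d=g(X')$. So it suffices to bound $\Cov(f_d,g_d)$ for each $d$ with $\mu_d>0$.

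For $A\subset Q:=[1,d]^2$ put
\[
\kappa(A):=\sum_{(k,l)\in A}\Cov(f_k-f_{k-1},\,g_l-g_{l-1}),
\]
so that $\kappa(Q)=\Cov(f_d,g_d)$. Give the \emph{lower rectangle} $[1,n]\times[1,m]$ the price $t\sqrt{nm}$. Give the \emph{upper rectangle} $[n,d]\times[m,d]$ the price $\sqrt{\mu([n,d])\mu([m,d])}$. In both cases $|\kappa|$ is at most the price, by Lemma \ref{lem-rank} and by the Cauchy--Schwarz inequality respectively. Within each type, the price increases with the rectangle.

Apply Lemma \ref{lem-cover} to the lower set $D:=\{(k,l)\in Q:\sqrt{\mu_k\mu_l}\ge t\}$, with $p_k=1$. It gives a cover of $D$ by lower rectangles of total price at most $16\,\Omega_\mu(t)$. Next reverse the order of the indices and apply it to $Q\setminus D$, with weights $\mu_k$. This gives a cover of $Q\setminus D$ by upper rectangles of total price at most $16\,\Omega_\mu(t)$. It remains to show that $|\kappa(Q)|$ is at most twice the total price of a cover of $Q$.

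We remove strips from $Q$ so that the remainder always has the form $[n,d]\times[1,m]$, starting with $n=1$ and $m=d$. While the remainder is nonempty, choose a rectangle of the cover that contains its corner $(n,m)$.
\begin{itemize}
\item If it is a lower rectangle $[1,n']\times[1,m']$, remove $[n,n']\times[1,m]$. This strip is the difference of $[1,n']\times[1,m]$ and $[1,n-1]\times[1,m]$.
\item If it is an upper rectangle $[n',d]\times[m',d]$, remove $[n,d]\times[m',m]$. This strip is the difference of $[n,d]\times[m',d]$ and $[n,d]\times[m+1,d]$.
\end{itemize}
In each case the strip is a difference of two possibly empty rectangles, contained in the chosen one and of the same type. So $|\kappa|$ of the strip is at most twice the price of the chosen rectangle. The new remainder is disjoint from that rectangle, which is therefore never chosen again. The strips partition $Q$, and so $|\kappa(Q)|\le64\,\Omega_\mu(t)$.\medskip

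\noindent\emph{Lower bound.} It suffices to consider a nonnegative $d\times d$ matrix $R$ with $\|R\|<1$, where $\mu_d>0$. Put
\[
\Gamma_{kl}:=R_{kl}\min(t,\sqrt{\mu_k\mu_l}),\qquad B_{kl}:=\Gamma_{kl}/\sqrt{\mu_k\mu_l}.
\]
Entrywise, $0\le\Gamma\le tR$ and $0\le B\le R$. Hence $\|\Gamma\|\le t$ and $\|B\|<1$. With $\mathbf 1$ the vector of ones, the convergent series
\[
\binom{p}{p'}:=\sum_{j\ge0}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}^{j}\mathbf{1}
\]
defines positive vectors with $Bp'\le p$ and $B^\top p\le p'$. Let
\[
s_{kl}:=(\mu_kB_{kl}\,p'_l/p_k)^{1/2},\qquad s'_{kl}:=(\mu_lB_{kl}\,p_k/p'_l)^{1/2}.
\]
Then $s_{kl}s'_{kl}=\Gamma_{kl}$, $\sum_ls_{kl}^2\le\mu_k$ and $\sum_k(s'_{kl})^2\le\mu_l$. Take independent Bernoulli variables $\xi_{kl}$ of mean $\varepsilon$, and define in $\mathbb{R}^d$
\[
X:=\varepsilon^{-1/2}\sum_{k,l}s_{kl}\xi_{kl}\,e_k,\qquad X':=\varepsilon^{-1/2}\sum_{k,l}s'_{kl}\xi_{kl}\,e_l.
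\]
The coordinates are nondecreasing functions of independent variables, so they are associated \citep{Esary}. Both covariance matrices are diagonal, with $k$th entry at most $\mu_k$, and $\|\Sigma(X,X')\|=(1-\varepsilon)\|\Gamma\|\le t$. We have $\|X\|^2\ge\varepsilon^{-1}\sum s_{kl}^2\xi_{kl}$, and similarly for $X'$. By the Cauchy--Schwarz inequality, $\|X\|\,\|X'\|\ge\varepsilon^{-1}\sum\Gamma_{kl}\xi_{kl}$. Also $\E\|X\|$ and $\E\|X'\|$ are $\mathcal{O}(\sqrt\varepsilon)$. Therefore
\[
\Cov(\|X\|,\|X'\|)\ge\sum_{k,l}\Gamma_{kl}-\mathcal{O}(\varepsilon),
\]
and we let $\varepsilon\to0$.\cqfd

\noindent\textbf{Proof of Corollary \ref{cor-cov}.} Take identity matrices for the lower bound, and separate the square $[1,d]^2$ from its complement for the upper bound. For every $d$ this gives
\[
\sum_k\min(t,\mu_k)\le\Omega_\mu(t)\le td+2\Big(\sum_k\mu_k\Big)^{1/2}\Big(\sum_{k>d}\mu_k\Big)^{1/2}.
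\]
Part (i) follows. So does (ii), with $d=\lceil2\log(1/t)\rceil$.

For (iii) let $I_i:=[2^i,2^{i+1})$. If $\|R\|\le1$, the entries of $R$ in $I_i\times I_j$ have sum at most $2^{(i+j)/2}$. Hence
\[
\Omega_\mu(t)\le\sum_{s\ge0}(s+1)2^{s/2}\min\big(t,2^{-\alpha s/2}\big)\le Ct^{1-1/\alpha}\log(1/t).
\]
Conversely, let $s$ be the largest integer with $2^{s+2}\le t^{-2/\alpha}$. Let $R$ equal $2^{-s/2}$ on the blocks $I_i\times I_{s-i}$, $0\le i\le s$, and $0$ elsewhere. These blocks share no row or column, so $\|R\|=1$. On them $\sqrt{\mu_k\mu_l}\ge t$. Thus $\Omega_\mu(t)\ge(s+1)2^{s/2}t\ge ct^{1-1/\alpha}\log(1/t)$.\cqfd

\noindent\textbf{Proof of Theorem \ref{thm-clt}.} Write $M_j=M_j(h_n)$ and $\phi=\phi(h_n)$. By A1(i) and A5, $h_n\to0$. With $c$ as in Lemma \ref{lem-cf}, A2(ii) and A5 give
\begin{equation}\label{small}
(\log n)^4\phi^{1+c}/M_2\to0.
\end{equation}
Let $V_i:=(\varphi(Y_i)-\bar r_n(x))\Delta_i$. These variables are centred. By A3(ii),
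\[
\bar r_n(x)-r(x)=\mathcal{O}(h_n^\beta),\qquad \E V_1^2/M_2\to g_2(x)-r^2(x).
\]
On the event $\sum_i\Delta_i>0$,
\begin{equation}\label{ratio}
\Theta_n=\frac{(nM_2)^{-1/2}\sum_{i=1}^nV_i}{(nM_1)^{-1}\sum_{i=1}^n\Delta_i}.
\end{equation}

First consider an independent sample with the same marginal law. Since $M_1\ge M_2/C$, the denominator of (\ref{ratio}) has variance $\mathcal{O}(1/(nM_2))$ and tends to $1$ in probability. Let $E_i:=\{|\varphi(Y_i)|>4\log n\}$, so that $P(E_i)\le Cn^{-4}$. For fixed $\eta>0$ and large $n$, A5 shows that $\{|V_1|>\eta\sqrt{nM_2}\}\subset E_1$. By the Cauchy--Schwarz inequality, $\E V_1^2\mathbf{1}_{E_1}\le Cn^{-2}=o(M_2)$. Lindeberg's condition holds, and the numerator has the stated normal limit.

We now transfer both limits to the dependent sample. Let $\psi$ be $\varphi$ clipped to $[-4\log n,4\log n]$, minus $\bar r_n(x)$. Under either law, $V_i=\psi(Y_i)\Delta_i$ for all $i\le n$ outside an event of probability $\mathcal{O}(n^{-3})$. Apply Lemma \ref{lem-cf} with $B=C\log n$ and $\tau=t/\sqrt{nM_2}$. By (\ref{small}), the characteristic functions of the numerator under the two laws differ by $o(1)$ at each $t$. For the denominator, apply the lemma with $\psi=1$ and $\tau=t/(nM_1)$, and note that $n\tau^2\le Ct^2/(nM_2^2)=o(1/M_2)$. Slutsky's lemma gives the first assertion. The second follows from $M_1^2\le\phi M_2$.\cqfd

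\noindent\textbf{Proof of Theorem \ref{thm-ex}.} At each dyadic scale, a slowly changing hidden sign will move some of the $X_i$ towards or away from the origin. Spreading these moves over many coordinates makes $\Sigma_j$ small and leaves the estimator unchanged.\medskip

\noindent\emph{Construction.} Let $N_m$ and $v_m$, $m\ge0$, be positive integers to be chosen. Split $\{1,2,\dots\}$ into consecutive intervals $I_m$ of length $N_m$. With independent standard normal variables $G_{m,i}$, define
\[
\eta_{m,i}:=\mathrm{sign}(G_{m,i+1}+\dots+G_{m,i+v_m}).
\]
Then $\E\eta_{m,0}\eta_{m,j}=\frac2\pi\arcsin\big((1-|j|/v_m)_+\big)$. Independently of the $G_{m,i}$, take i.i.d.\ vectors $\big((L_i,k_i),U_i,Y_i,\epsilon_i,\zeta_i\big)$ with five independent components, distributed as follows:
\begin{itemize}
\item $P(L_i=m)=2^{-m-1}$, and given $L_i$ the index $k_i$ is uniform on $I_{L_i}$;
\item $U_i$ is uniform on $(0,1)$;
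\item $Y_i$, $\epsilon_i$ and $\zeta_i$ are uniform signs.
\end{itemize}
Put $\chi_i:=Y_i\,\eta_{L_i,i}$ if $\epsilon_i=Y_i$, and $\chi_i:=\zeta_i$ otherwise. Define
\[
V_i:=2^{-L_i-2}\big(2+U_i+\mathbf{1}_{\{\chi_i=1\}}\big),\qquad X_i:=\epsilon_iV_i^{1/b}e_{k_i}.
\]
Thus $\chi_i$ decides whether $V_i$ lies in the upper or the lower half of $(2^{-L_i-1},2^{-L_i})$.

The sequence $Z_i=(X_i,Y_i)$ is stationary, and its terms are independent given $\eta$. Given $(\eta,L_i,U_i)$, the sign $\chi_i$ is uniform. So the $V_i=\|X_i\|^b$ are i.i.d.\ uniform on $(0,1)$ and independent of $\eta$. The sign $\chi_i$ is also uniform given $(L_i,k_i,U_i,Y_i,\epsilon_i)$. So $X_i$ is independent of $Y_i$.

With the other variables fixed, $Z_i$ is a nondecreasing function of $\eta$. Indeed, it does not depend on $\eta$ if $\epsilon_i\ne Y_i$. If $\epsilon_i=Y_i$, raising $\eta_{L_i,i}$ raises $V_i$ when $\epsilon_i=1$ and lowers it when $\epsilon_i=-1$. For nondecreasing Lipschitz functions $f,g$ of disjoint blocks, conditional independence gives
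\[
\Cov(f,g)=\Cov\big(\E(f\mid\eta),\E(g\mid\eta)\big).
\]
This is nonnegative, since both conditional expectations are bounded nondecreasing functions of the independent variables $G_{m,i}$ \citep{Esary}. Hence $(Z_i)\in\mathcal P_b$.\medskip

\noindent\emph{Covariance operators.} The operator $\Sigma(X_1,X_1)$ is diagonal, and
\begin{equation}\label{eig}
\Var\langle X_1,e_k\rangle\le2^{-m(1+2/b)}/N_m\qquad(k\in I_m).
\end{equation}
Next, $\E(Y_i\mid\eta)=0$ and $\E(X_i\mid\eta)=\sum_m\eta_{m,i}d_m$. Here $d_m$ is supported in $I_m$, where its coordinates all equal
\[
\frac{2^{-m-3}}{N_m}\Big[\E\big(V_1^{1/b}\mid L_1=m,\chi_1=1\big)-\E\big(V_1^{1/b}\mid L_1=m,\chi_1=-1\big)\Big].
\]
The bracket lies in $[0,2^{-m/b}]$. For $j\ge1$, conditional independence gives $\Sigma_j=\sum_m\E(\eta_{m,0}\eta_{m,j})\,d_m\otimes d_m$, where $d_m$ is identified with $(d_m,0)\in\mathcal E$. Therefore
\begin{equation}\label{trace}
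\|\Sigma_j\|_{\rm tr}\le\sum_{m:\,v_m>j}2^{-m(2+2/b)}/N_m.
\end{equation}

\noindent\emph{The estimator.} Let $(K,(h_n))$ be admissible. Put $\phi=h_n^b$ and $\tilde K(v):=K(v^{1/b})$. For large $n$ we have $\Delta_i=\tilde K(V_i/\phi)$ and $M_j=\phi\int_0^1\tilde K^j$. The $\Delta_i$ are i.i.d., so
\begin{equation}\label{den}
\frac1{nM_1}\sum_{i=1}^n\Delta_i\to1\quad\text{in probability}.
\end{equation}
Write $\sum_{i=1}^nY_i\Delta_i=A_n+B_n$, where $B_n$ is the conditional expectation given $\eta$. Given $\eta$, the variable $A_n$ is a sum of $n$ independent, centred and uniformly bounded terms. Each has variance between $M_2-M_1^2$ and $M_2$. So $\E A_n^2\le nM_2$. By the Berry--Esseen theorem, the conditional law of $A_n/\sqrt{nM_2}$ tends to $\mathcal N(0,1)$ uniformly in $\eta$. Hence, for each $t$,
\begin{equation}\label{factor}
\E e^{\ii t(A_n+B_n)/\sqrt{nM_2}}=e^{-t^2/2}\,\E e^{\ii tB_n/\sqrt{nM_2}}+o(1).
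\end{equation}
The computation that gave $d_m$ also gives
\[
B_n=-\frac\phi2\sum_{m\ge0}H(2^{-m}/\phi)\,S_{m,n},\qquad S_{m,n}:=\sum_{i=1}^n\eta_{m,i},
\]
where
\[
H(y):=\int_{y/2}^{3y/4}\tilde K-\int_{3y/4}^{y}\tilde K.
\]
The function $\tilde K$ is continuous, nonincreasing and not constant. So $H$ is continuous and nonnegative, and $H(y)=0$ only if $\tilde K$ is constant on $[y/2,y]$. Thus for each $y\in[1,2]$ there is $k\in\mathbb{Z}$ with $H(2^ky)>0$. By compactness there is $k_0$ with $\max_{|k|\le k_0}H(2^ky)\ge c$ on $[1,2]$. For large $n$ we can therefore choose $m_n\ge0$, depending only on $K$, $b$ and $h_n$, with
\[
2^{-m_n}\asymp\phi,\qquad H(2^{-m_n}/\phi)\ge c.
\]

The correlations of $(\eta_{m,i})_i$ are nonnegative, and are at least $1/3$ at lags up to $v_m/2$. So $\E S_{m,n}^2\ge cn\min(n,v_m)$. Also $\E S_{m,n}^4\le C(n\min(n,v_m))^2$. This is trivial if $n\le v_m$. Otherwise cut $[1,n]$ into blocks of length $v_m$, the last possibly shorter. The block sums of a given parity are independent, centred and bounded by $v_m$, which gives the bound.

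We apply the Paley--Zygmund inequality to $S_{m_n,n}^2$. The remaining terms of $B_n$ form a symmetric variable independent of $S_{m_n,n}$. It follows that, for large $n$,
\begin{equation}\label{pz}
P\Big(|B_n|\ge c\,\phi\sqrt{n\min(n,v_{m_n})}\Big)\ge c.
\end{equation}

\noindent\emph{Proof of (i).} Choose
\[
N_m:=\big\lceil2^{m(1+2/b)/(\alpha-1)}\big\rceil,\qquad v_m:=\lceil y_m\rceil,\quad y_m:=2^{m(1+a^*)/(1+a)}.
\]
The right side of (\ref{eig}) is at most $CN_m^{-\alpha}$, and $k\le CN_m$ for $k\in I_m$. So A4 holds. Since $2+2/b+(1+2/b)/(\alpha-1)=1+a^*$, (\ref{trace}) gives
\[
\|\Sigma_j\|_{\rm tr}\le\sum_{m:\,y_m>j}y_m^{-1-a}\le Cj^{-1-a}.
\]
By (\ref{pz}), with probability at least $c$,
\[
\frac{B_n^2}{nM_2}\ge c\min\big(n\phi,\ \phi^{-(a^*-a)/(1+a)}\big).
\]
So $B_n/\sqrt{nM_2}$ tends to $0$ in probability along no subsequence. By (\ref{den}) and (\ref{factor}), no subsequence of $(\Theta_n)$ converges in law to $\mathcal N(0,1)$. If $a<a^*$, the minimum tends to infinity while $A_n/\sqrt{nM_2}$ is bounded in $L^2$. Hence no subsequence is tight.\medskip

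\noindent\emph{Proof of (ii).} Since $m_n\to\infty$, we can choose $(v_m)$ so that $v_{m_n}\ge n$ for all large $n$. Then choose $N_m\ge2^{m+1}/\min_{j\le v_m}t_j$. By (\ref{trace}), $\|\Sigma_j\|_{\rm tr}\le t_j$ for all $j\ge1$. By (\ref{pz}), $|B_n|\ge cn\phi$ with probability at least $c$, whereas $A_n/(n\phi)\to0$ in $L^2$. Together with (\ref{den}), this shows that $r_n(0)$ does not tend to $r(0)=0$ in probability.\cqfd

\end{document}
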